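# Community estimation in multi-layer stochastic block models via two-sample testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how dense a multi-layer stochastic block model must be for its communities to be estimated efficiently, when the layer-wise differences between communities are only known to lie in a given class. For an arbitrary class, we relate the aggregate density $d$ needed on $n$ nodes to the sample size $N$ needed for two-sample testing over that class. With a fixed number of communities and i.i.d. memberships, every polynomial test of fixed degree yields a polynomial-time estimator. It is exact when $d\ge CN\log n$ and, for two communities, consistent when $d/N\to\infty$. In the symmetric two-block model we prove a converse for polynomial estimators, normalized under the model without communities: at polylogarithmic degree, the thresholds of the two problems agree up to polylogarithmic factors. In the same model, with polynomially bounded parameters and assuming that noisy sparse parities are hard, hypercube lower bounds for testing apply to all polynomial-time estimators, up to a factor $n^{\epsilon}$. In these senses, the $L^{1/2}$ rate for $L$ unrestricted layers is optimal, and the computational limit for smoothly varying layers is Ingster's testing rate.

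## 1 Introduction

Interactions within a population are often observed repeatedly, at different times or under different conditions. The result is a multi-layer network, with $L$ graphs on the same $n$ nodes. In the multi-layer stochastic block model (SBM), the graphs share a partition of the nodes into communities, and each graph has its own connectivity matrix. When the layers are sparse they must be combined, and the best combination depends on these unknown matrices.

Let $\rho$ be the scale of the edge probabilities, and call $d=Ln\rho$ the aggregate density. Two cases are well understood for constant separation, up to logarithmic factors. If every connectivity matrix is positive definite, $d\to\infty$ suffices (Paul and Chen, 2020). Without positivity, Lei and Lin (2023) showed that a bias-adjusted sum of squared adjacency matrices works when $d\gg L^{1/2}$, and asked whether this cost is necessary. Lei, Zhang and Zhu (2024) showed in a two-block model that it is not statistically necessary, but is computationally necessary under the low-degree conjecture. They left open a proof by reduction. Related limits are studied by Agterberg (2026) for common subspaces and by Gong, Huang and Li (2026) for models with covariates.

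Prior knowledge usually lies between these two cases. Connectivity may change sign and yet be smooth or periodic in time. Pensky and Zhang (2019) use smoothness through kernel averaging, and Lin and Lei (2024) ask how much smoothness can improve community estimation. For weighted networks, Xu, Jog and Loh (2020) give regularity conditions under which unknown weight distributions cost nothing. We know of no published rule that converts a general form of prior knowledge into a required density.

Our first contribution is such a rule. Suppose the layer-wise differences between communities lie in a class $\mathcal S$. Consider testing whether two samples on $L$ categories have the same intensity, against a difference in $\mathcal S$. Any polynomial test of fixed degree with sample size $N$ gives a polynomial-time community estimator (Theorem 1). For a fixed number of communities with i.i.d. memberships, it is exact when $d\ge CN\log n$. For two communities it is consistent when $d/N\to\infty$. No positivity or rank condition is needed.

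Our second contribution is a pair of converses in the symmetric two-block model. A polynomial estimator of degree $D$ with nontrivial accuracy, relative to its size when there are no communities, gives a test with sample size $O(D^2d)$ (Theorem 3). So every statistical lower bound for the testing problem becomes a low-degree lower bound for networks. Under the noisy parity conjecture, and for polynomially bounded parameters, the classical hypercube lower bounds extend to all polynomial-time estimators, up to a factor $n^\epsilon$ (Theorem 4). In these senses, for fixed memberships and sufficiently many $\alpha$-smooth layers, the smallest separation that efficient methods can use has exponent $d^{-2\alpha/(4\alpha+1)}$ (Corollary 1). This is the testing rate of Ingster (1987).

Several ingredients are borrowed. Self-avoiding walks in block models are due to Massoulié (2014) and Mossel, Neeman and Sly (2018). Their evaluation by color coding (Alon, Yuster and Zwick, 1995) follows Hopkins and Steurer (2017). Walks on tuples of nodes appear in the Kikuchi hierarchy (Wein, El Alaoui and Moore, 2019). Our reduction groups variables and multiplies pairs of equations, as do Bresler and Harbuzova (2026); Barak and Moitra (2016) connect parities with tensor completion. The main new steps are to stabilize an arbitrary polynomial test, and to evaluate it across parallel cycles.

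## 2 Community Estimation with Structured Layers

The memberships $\theta_1,\dots,\theta_n$ are i.i.d. from a distribution $\pi$ on $[K]=\{1,\dots,K\}$, with $\min_a\pi_a\ge\pi_0>0$. Both $K$ and $\pi_0$ are fixed. Given $\theta$, the symmetric adjacency matrices have independent entries

$$A_{\ell,ij}\sim\mathrm{Bernoulli}(\rho B_{\ell,\theta_i\theta_j}),\qquad i<j,\quad \ell\in[L],\tag{1}$$

where each $B_\ell\in[0,1]^{K\times K}$ is symmetric. Write $B_{ab}=(B_{\ell,ab})_{\ell\le L}$ and $A_{ij}=(A_{\ell,ij})_{\ell\le L}$. An estimator is consistent if it mis-clusters $o_P(n)$ nodes, up to relabeling, and exact if it mis-clusters none. Estimators may use $K$, $\pi_0$, $\rho$ and a nonempty class $\mathcal S\subseteq[-1,1]^L$.

The *symmetric two-block model* has i.i.d. uniform labels $\sigma_i\in\{\pm1\}$ and

$$A_{\ell,ij}\sim\mathrm{Bernoulli}\big(\rho(1+s_\ell\sigma_i\sigma_j)/2\big).\tag{2}$$

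We write $\mathbb E_s$ for expectation at the profile $s$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm.

### 2.1 From squared adjacency matrices to two-sample tests

In the two-sample problem with sample size $N$, we observe independent counts

$$U_\ell\sim\mathrm{Poisson}(Nf_\ell/L),\qquad V_\ell\sim\mathrm{Poisson}(Ng_\ell/L),\qquad f,g\in[0,1]^L,\tag{3}$$

and test $f=g$ against $f-g\in\mathcal S$. Let $N^*(\mathcal S)$ be the infimum of the $N$ for which some test has both worst-case error probabilities at most $1/6$.

**Definition 1.** A *test of degree $D$* is a polynomial $\psi(U,V)$ of degree at most $D$ such that:

- $\mathbb E\psi^2\le1/24$ under every null;
- $\mathbb E\psi\ge1$ and $\operatorname{Var}\psi\le(\mathbb E\psi)^2/24$ under every alternative.

Let $N_D(\mathcal S)$ be the infimum of the sample sizes at which such a test exists.

Rejecting when $\psi>1/2$ shows that $N^*\le N_D$.

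Take one node from community $a$ and one from community $b$, and count their edges to community $c$ in each layer. This gives approximately (3), with $f=B_{ac}$, $g=B_{bc}$ and $N\asymp d$. The statistic $\sum_\ell\{(U_\ell-V_\ell)^2-U_\ell-V_\ell\}$ of Chan et al. (2014) subtracts the counts for the same reason that Lei and Lin subtract the degrees.

This analogy alone gives neither an upper nor a lower bound. The network is harder in that community $c$ is hidden, and easier in that it holds $n$ times as much data.

### 2.2 The need for stabilization

A test controls its fluctuations only at zero and on $\mathcal S$. A network also presents other differences $B_{ac}-B_{bc}$, and combinations of them. We therefore need control everywhere. For a polynomial $q$ on $\mathbb R^L$, let $q_t$ be its homogeneous part of degree $t$, and let $\nabla^jq$ be its tensor of $j$th derivatives.

**Definition 2.** A polynomial $q$ is *$m$-stable* if

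$$\sum_t\|\nabla^jq_t(s)\|\le m^{j/2}q(s)\qquad\text{for all } s\in\mathbb R^L\text{ and } j\ge0.$$

**Lemma 1.**

(a) Given a test of degree $D$ with sample size $N$, and any $\kappa\ge1$, there is an $(8\kappa DN/L)$-stable $q$ of degree at most $2D$ with $q(0)\le1$ and $q\ge\kappa$ on $\mathcal S$. For fixed $D$, it can be computed in $L^{O(D)}$ arithmetic operations.

(b) If $q$ is $m$-stable of degree $r$, with $q(0)\le1$ and $q\ge6$ on $\mathcal S$, then there is a test of degree $r$ with sample size $50mL$.

### 2.3 Test-weighted cycle counts

Let $q$ be stable of degree at most $r$. Let $\phi_t$ be the symmetric $t$-linear form with $\phi_t(s,\dots,s)=q_t(s)$, and put

$$\Phi(y_1,\dots,y_r)=\sum_{t=1}^r\phi_t(y_1,\dots,y_t).$$

To compare nodes $i$ and $i'$, take a pool $\mathcal I$ of $n_1$ ordered pairs of nodes and a pool $\mathcal W$ of $n_1$ single nodes. All these nodes are distinct, and differ from $i$ and $i'$. For a pair $I=(u,u')$ and a node $w$, set

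$$Y_{Iw}=Y_{wI}=(A_{uw}-A_{u'w})/\rho\in\mathbb R^L.$$

A *cycle system* is an array $P=(P_{jk})$ of distinct entries, with $j\in[r]$ and $k$ taken modulo $2T$. Its root is $P_{1,0}=(i,i')$. The other entries of even columns lie in $\mathcal I$, and the entries of odd columns lie in $\mathcal W$. Each row is thus a cycle of length $2T$. Define

$$F_P=\prod_k\Phi\big(Y_{P_{1k}P_{1,k+1}},\dots,Y_{P_{rk}P_{r,k+1}}\big),\qquad W(i,i')=\operatorname*{avg}_P F_P.\tag{4}$$

Requiring distinct entries removes the bias, as deleting the diagonal does for a squared matrix. Placing the arguments of $\Phi$ on separate cycles produces tensor products of connectivity matrices, so it does not matter that these matrices fail to commute. We cluster the nodes by treating $W$ as a squared distance.

## 3 Consistency of test-weighted cycle counts

**Assumption 1.** For every two communities $a\ne b$, there is a community $c$ such that $B_{ac}-B_{bc}$ or its negative lies in $\mathcal S$.

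Two classical calculations give the sample size for many classes; see Ingster (1987), Paninski (2008) and Arias-Castro, Pelletier and Saligrama (2018). A *$(k,\delta)$-cube* is a set

$$\Big\{\sum_{j=1}^k\varepsilon_jh_j:\ \varepsilon\in\{\pm1\}^k\Big\},$$

where the $h_j$ have disjoint supports of size at most $L/k$, and $\|h_j\|_\infty\le\delta$.

**Lemma 2.**

(a) If an orthogonal projection $\Pi$ of rank $k$ satisfies $\|\Pi s\|^2\ge\delta^2L$ on $\mathcal S$, there is a test of degree 2 with sample size $500\sqrt k/\delta^2$.

(b) If $\mathcal S$ contains a $(k,\delta)$-cube, then $N^*(\mathcal S)\ge\sqrt k/\delta^2$.

**Example 1 (Positive layers).** If every $B_\ell\succeq\delta I$, Assumption 1 holds with $\mathcal S=\{s:\sum_\ell s_\ell\ge\delta L\}$. Here $N_2\le500/\delta^2$.

**Example 2 (Unrestricted layers).** If $\sum_\ell B_\ell^2\succeq cLI$, as in Lei and Lin (2023), Assumption 1 holds with $\mathcal S=\{s:\|s\|^2\ge2cL/K\}$. Here $N_2=O(L^{1/2})$.

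**Theorem 1.** Consider model (1) under Assumption 1, and fix $D$. Let $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_J$ with $\log J\le n^{1/3}$. Suppose we are given a test of degree $D$ for each $\mathcal S_j$, with sample size at most $N$. There are randomized estimators using $(nLJ)^{O(D)}$ arithmetic operations, and a constant $C=C(D,K,\pi_0)$, with the following guarantees.

(a) If $K=2$ and $d/N\to\infty$, the proportion of mis-clustered nodes is
$$O_P\Big(\frac Nd+\frac{\log^2(nJ)}{n}\Big).$$

(b) For any fixed $K$, if $d\ge CN\log n$, the estimate is exact with probability $1-O(n^{-1})$.

The proof is in Appendix B. Its main step bounds the covariance of two cycle systems. Stability makes the cost of a shared edge depend on the test only through its degree and sample size.

**Remark 1 (Adaptation).** The required density does not depend on $J$. For instance, let $s_\ell=\delta\cos(2\pi j\ell/L+\varphi)$, with unknown phase and unknown integer frequency $0<j<L/2$. Summing the layers cancels this signal. But the class is a union of fewer than $L$ two-dimensional classes, so Theorem 1 applies in polynomial time with $N=O(\delta^{-2})$.

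The restriction to polynomial tests can be removed in model (2) if a few labels are known.

**Theorem 2.** Consider model (2) with $s\in\mathcal S\subseteq[-1/2,1/2]^L$, and reveal the labels of the first $\lceil\sqrt n\rceil$ nodes. Let $\psi$ be any test with sample size $N$ and error probabilities at most $1/6$. If $d/N\to\infty$ and $d/n\to0$, there is a consistent estimator whose running time, and number of calls to $\psi$, are polynomial in $n$ and $L$.

## 4 Computational Lower Bounds

Throughout this section we work in model (2).

### 4.1 Polynomial estimators

Following the normalization of Hopkins and Steurer (2017), call a polynomial $F(A)$ *informative* over $\mathcal S$ if

$$|\mathbb E_s[F\sigma_1\sigma_2]|\ge4n^{-1/2}(\mathbb E_0F^2)^{1/2}>0\qquad\text{for all } s\in\mathcal S.$$

This is a weak requirement. It holds for large $n$ whenever $F$ estimates $\sigma_1\sigma_2$ with mean squared error at most $1-c$ over $\mathcal S$, for a fixed $c>0$, and $\mathbb E_0F^2=o(n)$.

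**Theorem 3.** There is a universal constant $C$ such that the following hold for every $\mathcal S$, every $D\ge1$ and every $n\ge16$.

(a) If an informative polynomial of degree $D$ exists, then
$$N^*(\mathcal S)\le N_{2D}(\mathcal S)\le800D^2d.$$

(b) Suppose a test of degree $D\le n/(C\log n)$ exists with sample size $N$, and that $\eta=CD^2(\log n)^3N/d\le1$. Then there is an informative $F$ of degree at most $CD\log n$ such that $\mathbb P_s(\operatorname{sign}F\ne\sigma_1\sigma_2)\le\eta$ for all $s\in\mathcal S$.

Thus, at polylogarithmic degree, the two problems have the same threshold up to polylogarithmic factors, for every class. The proof of (a) observes that $s\mapsto\mathbb E_s[F\sigma_1\sigma_2]$ is itself a polynomial with small coefficients. Stabilizing it produces the test.

### 4.2 All polynomial-time estimators

A noisy parity instance has a uniform secret $x\in\{\pm1\}^{n_0}$ and $m_0$ samples, independent given $x$. Each sample consists of a uniform $t$-subset $E\subseteq[n_0]$ and a sign with mean $\beta\prod_{v\in E}x_v$. In the null instance the signs are uniform.

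**Assumption 2 (Noisy parity conjecture).** Fix any $t\ge3$ and $\epsilon>0$. If $\beta\le3/4$, $m_0\le n_0^t$ and $m_0\beta^2\le n_0^{t/2-\epsilon}$, then every polynomial-size circuit family distinguishes the two instances with advantage $o(1)$.

Conjectures of this kind go back to Feige (2002) and Alekhnovich (2003). Bresler and Harbuzova (2026) discuss the threshold $m_0\beta^2\asymp n_0^{t/2}$ and the evidence for it.

**Theorem 4.** Suppose Assumption 2 holds. Let $s$ be uniform on a $(k,\delta)$-cube, where $\delta,\rho\le1/2$ and both $L$ and $1/\delta$ are polynomially bounded in $n$. If
$$d\le n^{-\epsilon}\sqrt k/\delta^2$$
for a fixed $\epsilon>0$, then every polynomial-time estimator $\hat\sigma\in\{\pm1\}^n$ satisfies $n^{-1}\sum_i\hat\sigma_i\sigma_i\to0$ in probability.

The proof uses $\beta=\sqrt\delta$, so constant separation needs only the conjecture with constant noise. The case $k=L$, $\delta=1/2$ gives hardness when $L^{1/2}n\rho\le n^{-\epsilon}$. This is the model of Lei, Zhang and Zhu (2024), with independent labels and layer signs.

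## 5 Application: Smoothly varying layers

Fix $\alpha>0$, and let $\alpha_0$ be the largest integer strictly below $\alpha$. Let $\mathcal S(\alpha,R,\delta)$ consist of the $s\in[-1,1]^L$ such that $\|s\|^2\ge\delta^2L$ and $s_\ell=\varsigma(\ell/L)$, where

$$|\varsigma^{(\alpha_0)}(x)-\varsigma^{(\alpha_0)}(y)|\le R|x-y|^{\alpha-\alpha_0}\qquad\text{on }[0,1].$$

Assume $0<\delta\le\min(R,1/6)$, and set

$$k_*=\min\{L,(R/\delta)^{1/\alpha}\},\qquad d_*=\sqrt{k_*}/\delta^2.$$

**Corollary 1.** Let $\mathcal S=\mathcal S(\alpha,R,\delta)$. The following hold with constants depending only on $\alpha$, $K$ and $\pi_0$.

(a) Under Assumption 1, exact recovery is possible in polynomial time when $d\ge Cd_*\log n$. For $K=2$, consistency is possible in polynomial time when $d/d_*\to\infty$.

(b) In model (2), no polynomial of degree $D$ is informative when $d\le cd_*/D^2$.

(c) In model (2), suppose Assumption 2 holds, $\rho\le1/2$, and $L$ and $1/\delta$ are polynomially bounded. Then no polynomial-time estimator is uniformly consistent over $\mathcal S$ when $d\le n^{-\epsilon}d_*$.

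(d) If $k_*\le cn^{1/3}$ and running time is unrestricted, part (a) holds with $\delta^{-2}$ in place of $d_*$.

For $R=1$ and $L\ge\delta^{-1/\alpha}$, the equation $d=d_*$ reads

$$\delta=d^{-2\alpha/(4\alpha+1)}.$$

In the range of part (d), unrestricted computation reaches the parametric rate $d^{-1/2}$. The nonparametric rate is therefore a computational limit here, although it is a statistical limit in testing. For very rough profiles $k_*=L$, and the $L^{1/2}$ rate returns.

## 6 Discussion

The constant rate under positivity and the $L^{1/2}$ rate without it are two values of one quantity, a two-sample testing complexity. This gives a way to treat a new form of prior knowledge: solve the testing problem, then apply Theorems 1 and 3.

Several questions remain. We have not removed the logarithm for consistency when $K>2$. Our lower bounds concern the symmetric two-block model, and the bound against all efficient algorithms is conditional and requires a cube. The exponent in the running time is large, so a practical spectral version of (4) would be useful. Finally, we have kept the memberships fixed across layers.

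## A Proofs for stable polynomials

**Notation.** Constants $c$ and $C$ may change from line to line. For a polynomial $p$, put $\|p\|_m^2=\sum_tm^{-t}\|\nabla^tp(0)\|^2$.

**Lemma 3.**

(a) If $p$ has degree at most $D$ and $p(0)=0$, there is an $8m$-stable $q$ of degree at most $2D$ with $q\ge p^2$ and $q(0)=\|p\|_m^2$.

(b) If $q$ is $m$-stable, then $q^T$ is $T^2m$-stable.

*Proof.* (a) Put $x_{t,h}(s)=(2m)^{-h/2}\|\nabla^hp_t(s)\|$ and
$$q=\sum_{t=1}^D2^t\sum_{h=0}^tx_{t,h}^2.$$
Each $x_{t,h}^2$ is a homogeneous polynomial. At zero only the terms $h=t$ remain, which gives the value of $q(0)$. By Cauchy–Schwarz, $q\ge\sum_t2^tp_t^2\ge p^2$.

A contraction of two tensors has norm at most the product of their norms. Leibniz's rule therefore gives
$$\|\nabla^j(x_{t,h}^2)\|\le(2m)^{j/2}\sum_{E\subseteq[j]}x_{t,h+|E|}\,x_{t,h+j-|E|}.$$
By Cauchy–Schwarz, the sum over $h$ is at most $2^j(2m)^{j/2}\sum_hx_{t,h}^2$. Multiply by $2^t$ and sum over $t$.

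(b) Expand each of the $T$ factors into homogeneous parts. There are $T^j$ ways to assign $j$ derivatives to the factors. Summed over the homogeneous parts, each assignment contributes at most $m^{j/2}q^T$. ∎

*Proof of Lemma 1.* (a) Restrict (3) to $f=(1+s)/2$ and $g=(1-s)/2$, and put $\mu=N/L$. The likelihood ratio against $s=0$ satisfies
$$\mathcal L_s=\prod_\ell(1+s_\ell)^{U_\ell}(1-s_\ell)^{V_\ell},\qquad\mathbb E_0\mathcal L_s\mathcal L_{s'}=e^{\mu\langle s,s'\rangle}.\tag{5}$$
Write $\mathcal L_s=\sum_\gamma s^\gamma H_\gamma$, summing over multi-indices. By (5), the $H_\gamma$ are orthogonal, with $\mathbb E_0H_\gamma^2=\mu^{|\gamma|}/\gamma!$.

The function $p(s)=\mathbb E_s\psi-\mathbb E_0\psi$ is a polynomial of degree at most $D$, and $p\ge3/4$ on $\mathcal S$. Its coefficients are $p_\gamma=\mathbb E_0\psi H_\gamma$ for $\gamma\ne0$. Bessel's inequality gives
$$\sum_{t\ge1}\frac{\|\nabla^tp(0)\|^2}{t!\,\mu^t}=\sum_{\gamma\ne0}\frac{\gamma!\,p_\gamma^2}{\mu^{|\gamma|}}\le\frac1{24}.$$
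Since $t!\le D^t$, we have $\|p\|_m^2\le1/(24\kappa)$ at $m=\kappa D\mu$. Apply Lemma 3(a) and multiply the result by $2\kappa$. Each step is an explicit operation on polynomials of degree at most $2D$.

(b) Take $\mu=N/L=50m$. Write $q(f-g)$ as a polynomial $G$ in the vector $\nu$ of Poisson means. Replacing powers by falling factorials of the counts gives an unbiased estimator $\hat q$. Its expansion in the orthogonal Charlier polynomials gives
$$\operatorname{Var}\hat q=\sum_{\gamma\ne0}\frac{\nu^\gamma(\partial^\gamma G(\nu))^2}{\gamma!}\le\sum_{j\ge1}\frac{(2/\mu)^j}{j!}\|\nabla^jq(f-g)\|^2\le(e^{1/25}-1)\,q(f-g)^2.$$
As $e^{1/25}-1<1/24$, the polynomial $\hat q/6$ satisfies Definition 1. ∎

*Proof of Lemma 2.* (a) Let $q(s)=1+\tau\|\Pi s\|^2$ with $\tau=5/(\delta^2L)$. Then $\|\nabla q\|\le\sqrt\tau\,q$ and $\|\nabla^2q\|=2\tau\sqrt k$. So $q$ is $2\tau\sqrt k$-stable, and Lemma 1(b) applies.

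(b) By (5), the uniform mixture over the cube has
$$1+\chi^2=\prod_j\cosh(N\|h_j\|^2/L)\le\exp\{N^2\delta^4/(2k)\}.$$
If $N\le\sqrt k/\delta^2$, its total variation distance from the null is below $1/2$. A test with both errors at most $1/6$ requires distance at least $2/3$. ∎

## B Proofs of consistency

### B.1 Moments of the cycle count

Fix a nonempty $\mathcal C\subseteq[K]$, and let $\pi_{\mathcal C}$ be $\pi$ conditioned on $\mathcal C$. In this subsection the root has fixed labels $a,b\in\mathcal C$. The other labels are independent, with law $\pi_{\mathcal C}$ in $\mathcal I$ and law $\pi$ in $\mathcal W$. Constants depend only on $r$ and $\pi_0$.

**Lemma 4.** Let $q$ be $m$-stable of degree at most $r$, with $q(0)\le1$. Let $T\ge\log_2n\ge2$, and put $\Delta(a,b)=\mathbb EW$. There is a number $\lambda\ge0$, not depending on the root labels, with the following properties.

1. The function $\sqrt\Delta$ is a pseudometric on $\mathcal C$, and the $\pi_{\mathcal C}\otimes\pi_{\mathcal C}$ average of $\Delta$ is at least $\lambda^{2T}$.
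2. For all $a,b\in\mathcal C$ and $c\in[K]$, we have $\lambda\ge r^{-1}\pi_0^{2r}\{q(B_{ac}-B_{bc})-1\}$.
3. If $\eta=m/(n_1\rho)+T^2/n_1$ is at most a small constant, then
$$\mathbb E(W-\Delta)^2\le C\eta\max(1,\lambda)^{4T}.$$
The same bound holds for a randomized version of $W$ computable in $(nL2^T)^{O(r)}$ operations.

*Proof.*

**Step 1: The mean.** For $\xi=((a_j,b_j))_{j\le r}\in(\mathcal C^2)^r$ and $\zeta=(c_j)_{j\le r}\in[K]^r$, put
$$M(\xi,\zeta)=\Phi(B_{a_1c_1}-B_{b_1c_1},\dots,B_{a_rc_r}-B_{b_rc_r}).$$
Regard $M$ as the kernel of an operator from $L^2(\pi^{\otimes r})$ to $L^2(\pi_{\mathcal C}^{\otimes2r})$, and let $\lambda$ be its operator norm. All atoms of these spaces have mass at least $\pi_0^{2r}$. Hence the kernel of any operator between them is bounded by $\pi_0^{-2r}$ times its norm.

The entries of a cycle system are distinct. So, with $\xi_1=(a,b)$,
$$\Delta(a,b)=\mathbb E_{\xi_2,\dots,\xi_r}\big\langle M(\xi,\cdot),(M^*M)^{T-1}M(\xi,\cdot)\big\rangle.$$
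Since $\Phi$ is linear in its first argument, $M(\xi,\cdot)$ has the form $H_a-H_b$ for fixed $\xi_2,\dots,\xi_r$. Thus $\sqrt\Delta$ is a pseudometric. The average of $\Delta$ is $\operatorname{tr}\{(MM^*)^T\}\ge\lambda^{2T}$. This proves part 1.

Let $M_t$ be the part of $M$ coming from $\phi_t$. Functions in its range change sign when $a_j$ and $b_j$ are swapped for $j\le t$, and do not depend on $\xi_j$ for $j>t$. These ranges are orthogonal, so each $M_t$ has norm at most $\lambda$. Let $\mathcal D=\{B_{ac}-B_{bc}:a,b\in\mathcal C,\ c\in[K]\}$. Then
$$|\phi_t(u_1,\dots,u_t)|\le\pi_0^{-2r}\lambda\qquad\text{for } u_1,\dots,u_t\in\mathcal D.\tag{6}$$
Taking all $u_j$ equal and summing over $t$ proves part 2.

**Step 2: One column.** Put $\bar\lambda=\max(1,\lambda)$. For $u_j\in\mathcal D$ and independent uniform signs $\varepsilon_j$, polarization gives
$$\phi_t(u_1,\dots,u_{t-h},\cdot)=\frac1{t!}\,\mathbb E\Big[\varepsilon_1\cdots\varepsilon_{t-h}\nabla^hq_t\Big(\sum_j\varepsilon_ju_j\Big)\Big].$$
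By (6), $q(\sum_j\varepsilon_ju_j)\le C\bar\lambda$. Stability then bounds the norm of this tensor by $Cm^{h/2}\bar\lambda$.

Given the labels, the vectors $Y_{Iw}$ are independent, with means in $\mathcal D$ and covariances at most $(2/\rho)I$. Suppose $h$ arguments of $\Phi$ are such vectors, and the others lie in $\mathcal D$. Expanding in the centered vectors gives one orthogonal term for each subset of these $h$ arguments. Hence
$$\mathbb E\Phi^2\le C\bar\lambda^2(1+2m/\rho)^h.\tag{7}$$

**Step 3: Two systems.** Suppose $P$ and $P'$ share $v$ non-root entries and $e$ edges. Let $\mathcal G$ be generated by the shared labels and the vectors on the shared edges. Given $\mathcal G$, the variables $F_P$ and $F_{P'}$ are independent. In particular, they are independent when $v=0$.

Mark column $0$ of $P$ and each column containing a shared entry. At most $v+1$ columns are marked. Add all labels in marked columns to $\mathcal G$. This can only increase the second moment of $\mathbb E(F_P\mid\mathcal G)$.

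The conditional expectation now factors over the arcs between consecutive marked columns, and the factors are independent given the marked labels. An arc of length $j\ge2$ contains no shared edge. Its factor is a kernel entry of a product of $j$ copies of $M$ and $M^*$, so it is at most $\pi_0^{-2r}\lambda^j$ in absolute value. An arc of length one is covered by (7). The same argument applies to $P'$. By Cauchy–Schwarz, for some constant $C_0\ge1$,
$$|\operatorname{Cov}(F_P,F_{P'})|,\ |\mathbb EF_PF_{P'}|\ \le\ C_0^{v+1}\bar\lambda^{4T}(1+2m/\rho)^e.\tag{8}$$

**Step 4: Counting overlaps.** Fix $P$ and draw $P'$ uniformly. Any $v$ specified non-root positions take specified values with probability at most $(2/n_1)^v$. Put
$$x=2C_0(1+2m/\rho)/n_1.$$
Then $x\le C\eta\le1/4$.

The components of the overlap, including the root, are paths or whole cycles. Specify each by its position in $P'$ and its embedding in $P$. A component with $v'$ non-root entries and $e'$ edges has weight $x^{e'}(2C_0/n_1)^{v'-e'}$. There are four cases.

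- A path through the root with $j\ge1$ edges has at most $2(j+1)$ specifications, and weight $x^j$.
- The whole root cycle has two specifications, and weight at most $n_1x^{2T}\le x$.
- Any other path with $j\ge0$ edges has $O(T^2)$ specifications, and weight $2C_0x^j/n_1$.
- Any other cycle has $O(T)$ specifications, and weight $x^{2T}\le1/n_1$.

Summing over collections of components gives
$$\mathbb E_{P'}\big[\mathbf 1(v\ge1)\,C_0^v(1+2m/\rho)^e\big]\le(1+Cx)e^{CT^2/n_1}-1\le C\eta.$$
With (8), this proves the variance bound. It also gives $\operatorname{avg}_{P,P'}|\mathbb EF_PF_{P'}|\le C\bar\lambda^{4T}$.

**Step 5: Computation.** Color the elements of $\mathcal I\cup\mathcal W$ independently and uniformly with $v_0=2rT-1$ colors. The non-root entries of a system receive distinct colors with probability $\varpi\ge e^{-v_0}$. The sum of $F_P$ over such systems is computed by dynamic programming. The state consists of column $0$, the current column, and the set of colors used.

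Divide this sum by $\varpi$ and by the total number of systems, and average over $\lceil ne^{v_0}\rceil$ colorings. Each $F_P$ is then multiplied by a weight that is independent of the data, with mean one and variance at most $1/n$. The added mean squared error is at most $n^{-1}\operatorname{avg}|\mathbb EF_PF_{P'}|\le C\eta\bar\lambda^{4T}$. ∎

### B.2 Proof of Theorem 1

Take $r=2D$ and $T=\lceil\log_2(nJ)\rceil$. Apply Lemma 1(a) to each test with $\kappa=1+2r\pi_0^{-2r}$. The resulting polynomials are $m$-stable with $m=CN/L$. Now let $W$ be the sum of their $J$ cycle counts, with mean $\Delta$, and put $\Delta_*=\max_{a,b\in\mathcal C}\Delta(a,b)$.

By Lemma 4, $\sqrt\Delta$ is a pseudometric and $\Delta_*\ge\sum_j\lambda_j^{2T}$. Minkowski's inequality gives
$$\{\mathbb E(W-\Delta)^2\}^{1/2}\le C\sqrt\eta\,(\Delta_*+J).\tag{9}$$
If $|\mathcal C|=1$, then $\Delta_*=0$. If $|\mathcal C|\ge2$, Assumption 1 gives $\lambda_j\ge2$ for some $j$, so $\Delta_*\ge(nJ)^2$.

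(a) Take $\mathcal C=\{1,2\}$ and $n_1=\lfloor n/4\rfloor$, so that $\eta=O(N/d+T^2/n)$. By (9), for every $i\ge2$,
$$\mathbb E\{W(1,i)/\Delta_*-\mathbf 1(\theta_i\ne\theta_1)\}^2\le C\eta.$$
The average $\bar W$ of the $W(1,i)$ therefore equals $\Delta_*\{1-\pi_{\theta_1}+o_P(1)\}$. Place $i$ with node 1 exactly when $W(1,i)\le\bar W/2$. Markov's inequality bounds the proportion of errors by $O_P(\eta)$.

(b) Split the nodes into fixed halves $\mathcal V_1$ and $\mathcal V_2$. Put $n_2=\lceil32\log n\rceil$ and $n_1=\lfloor\pi_0n/(5n_2)\rfloor$. For a node set $\mathcal V$ and $i,i'\in\mathcal V$, form $n_2$ disjoint copies of the pools by a fixed rule. Take the pairs from $\mathcal V\cap\mathcal V_1$ and the single nodes from $\mathcal V_2$, avoiding $i$ and $i'$. Let $\widetilde W(i,i')$ be the median of the resulting values of $W$.

Consider $\mathcal V=\{i:\theta_i\in\mathcal C\}$ for a fixed $\mathcal C$. Except with exponentially small probability, there are enough nodes to form the pools. Condition on $\mathcal V\cap\mathcal V_1$ and on the root labels. The $n_2$ values are then independent, and each satisfies (9). Moreover,
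$$\eta=O\Big(\frac{N\log n}d+\frac{T^2\log n}n\Big),$$
which is as small as we wish when $n$ and the constant in the theorem are large.

By Chebyshev's inequality, each value is within $(\Delta_*+J)/(20K^2)$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails this bound with probability at most $n^{-4}$. So with probability $1-O(n^{-1})$, the bound holds for all $\mathcal C$, $i$ and $i'$. We work on this event.

Start with the set of all nodes. On the current set, compute $W_*=\max\widetilde W$, and stop if $W_*\le J$. Otherwise join $i$ and $i'$ when $\widetilde W(i,i')\le W_*/(2K^2)$, and recurse on the connected components.

If the current set is one community, the procedure stops. If it is a union of several, all errors are at most $\Delta_*/(10K^2)$, so $W_*>J$. Nodes of the same community are then joined. Joined nodes satisfy $\sqrt\Delta<\sqrt{\Delta_*}/K$, so the triangle inequality shows that the graph is disconnected. Its components are thus smaller unions of communities. The procedure returns the true partition after at most $2K$ calls. ∎

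### B.3 Proof of Theorem 2

The argument is a second-moment version of the next-bit predictor of Yao (1982); compare Vadhan (2017) and Kothari and Livni (2018).

With probability tending to one, the revealed nodes contain $\lfloor n/5\rfloor$ pairs with equal labels and as many with unequal labels. Count the edges on these two sets of pairs in each layer. A binomial variable is within its success probability, in total variation, of the Poisson variable with the same mean (Barbour and Hall, 1984). Up to a total error $2L\rho=o(1)$, we therefore have data from (3), with $f=(1+s)/2$, $g=(1-s)/2$ and sample size about $d/5$. Split the data into a diverging number of independent data sets of size $N$.

One data set consists of $\nu\sim\mathrm{Poisson}(N)$ i.i.d. pairs $(z_j,y_j)$. Here $z_j$ is uniform on $[L]$, and $y_j$ is a sign with conditional mean $s_{z_j}$. The existence of $\psi$ forces $N\ge1$. Let $X_j\in[0,1]$ be the rejection probability of $\psi$ given $\nu$ and the first $j$ pairs, when the remaining pairs are drawn at $s=0$. Then $\mathbb E_sX_0\le1/6$ and $\mathbb E_sX_\nu\ge5/6$.

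Write
$$X_j-X_{j-1}=y_jh_j(z_j)+h_j'(z_j).$$
The vectors $h_j$ and $h_j'$ are determined by the past, and $h_j'$ sums to zero. Under $s$, this increment has conditional mean $a_j=\langle h_j,s\rangle/L$. Its conditional second moment $v_j$ is at least $\|h_j\|^2/(2L)$, because $\|s\|_\infty\le1/2$.

Call step $j$ *good* if
$$|a_j|>0.01/N+0.1\sqrt{v_j/N}.$$
Let $\tau$ be the number of steps before the first good one, with $\tau=\nu$ if there is none. Set $a=\mathbb E_s\sum_{j\le\tau}|a_j|$ and $v=\mathbb E_s\sum_{j\le\tau}v_j$. Telescoping $X_j^2$ gives $v\le1+2a$, and Cauchy–Schwarz gives $a\le0.01+0.1\sqrt v$. Hence $a\le1/6$ and $\mathbb E_sX_\tau\le1/3$. It follows that a good step exists with probability at least $1/2$. With probability tending to one, some data set has a good step.

Using polynomially many simulated calls to $\psi$, estimate every $h_j$ within $0.005/N$ in each coordinate. At a good step the estimate $\hat h$ satisfies
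$$|\langle\hat h,s\rangle|\ge L|a_j|/2,\qquad\|\hat h\|\le C\sqrt{LN}\,|a_j|.$$
So $s$ belongs to one of $O(n)$ known classes $\{s':\langle\hat h,s'\rangle^2\ge cL\|\hat h\|^2/N\}$, with $\hat h\ne0$. By Lemma 2(a), each has a test of degree 2 with sample size $CN$. These classes are independent of the network on the unrevealed nodes. Apply Theorem 1(a) to that network. ∎

## C Proofs for the lower bounds

### C.1 Proof of Theorem 3

(a) Normalize so that $\mathbb E_0F^2=1$. Let $\chi_{\ell,ij}$ be $A_{\ell,ij}$ standardized at $s=0$. Then
$$\mathbb E_s(\chi_{\ell,ij}\mid\sigma)=\tau s_\ell\sigma_i\sigma_j,\qquad\text{with }\tau^2\le\rho.$$
Expand $F$ in the orthonormal products of distinct $\chi$'s, with coefficients $\hat F$. Let $w_t$ be the sum of the squared coefficients at degree $t$.

Put $p(s)=\mathbb E_s[F\sigma_1\sigma_2]$, so that $p(0)=0$. For node pairs $e_1,\dots,e_t$, let $c(e)=\mathbb E[\sigma_1\sigma_2\prod_j\sigma_{e_j}]\in\{0,1\}$, where $\sigma_{\{i,i'\}}=\sigma_i\sigma_{i'}$. Then
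$$\nabla^tp(0)_{\ell_1\dots\ell_t}=\tau^t\sum_{e_1,\dots,e_t}\hat F\big(\{(\ell_j,e_j)\}_{j\le t}\big)\,c(e),$$
where terms with a repeated $(\ell_j,e_j)$ are omitted. Cauchy–Schwarz gives $\|\nabla^tp(0)\|^2\le\rho^t\,t!\,w_t\sum_ec(e)$.

Let $\Sigma=\sum_i\sigma_i$. By exchangeability and the bound $\mathbb E\Sigma^{2t+2}\le(2t+1)!!\,n^{t+1}$,
$$\sum_ec(e)\le2^{-t}\,\mathbb E[\sigma_1\sigma_2\Sigma^{2t}]\le\frac{\mathbb E\Sigma^{2t+2}}{2^tn(n-1)}\le\frac2n\,t!\,(2n)^t.$$
Therefore $\|p\|_m^2\le2/n$ at $m=2D^2n\rho$, while $p^2\ge16/n$ on $\mathcal S$. Apply Lemma 3(a) and multiply by $n/2$. We obtain a $16D^2n\rho$-stable $q$ with $q(0)\le1$ and $q\ge8$ on $\mathcal S$. Lemma 1(b) completes the proof.

(b) Take $q$ from Lemma 1(a) with $\kappa=2$. Let $T=\lceil\log_2n\rceil$ and $Q=q^T$. Then $Q(0)\le1$ and $Q\ge n$ on $\mathcal S$. Also, $Q$ has degree at most $r=2DT$, and is $m$-stable with $m=16DT^2N/L$.

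Choose disjoint sets $\mathcal V_1,\dots,\mathcal V_r\subseteq\{3,\dots,n\}$ of a common size $n_1\ge n/(2r)$. Given $\sigma$, the vector $Y_{ij}=2A_{ij}/\rho-\mathbf 1$ has mean $s\sigma_i\sigma_j$ and covariance at most $(4/\rho)I$. Let $\phi_t$ be the symmetric form of $Q_t$. Let $F_t$ be the average of $\phi_t(Y_{u_0u_1},\dots,Y_{u_{t-1}u_t})$ over paths with $u_0=1$, $u_t=2$, and $u_j\in\mathcal V_j$ for $0<j<t$. Then $F=\sum_{t=1}^rF_t$ satisfies
$$\mathbb E_s(F\mid\sigma)=\sigma_1\sigma_2\{Q(s)-Q(0)\}.$$

Expand $F_t$ in the centered vectors. Two independent paths agree on $h$ specified edges with probability at most $n_1^{-h}$ when $h<t$, and with probability $n_1^{1-t}$ when $h=t$. Also, $\phi_t(s,\dots,s,\cdot)=\{(t-h)!/t!\}\nabla^hQ_t(s)$ when $h$ arguments are free. With $x=4/(n_1\rho)$, it follows that
$$\operatorname{Var}_s(F_t\mid\sigma)\le\sum_{h=1}^{t-1}x^h\|\nabla^hQ_t(s)\|^2+nx^t\|\nabla^tQ_t(0)\|^2.$$
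Here $xm\le256D^2T^3N/d$, which is at most $1/4$ when $C$ is large. Take square roots, sum over $t$, and use stability at $s$ and at $0$. This gives
$$\operatorname{Var}_s(F\mid\sigma)^{1/2}\le2\sqrt{xm}\,\{Q(s)+\sqrt n\}.$$

On $\mathcal S$, Chebyshev's inequality bounds the probability of a wrong sign by $64xm\le\eta$. At $s=0$ the same bound gives $\mathbb E_0F^2\le4n$. Since $\mathbb E_s[F\sigma_1\sigma_2]\ge n-1$ on $\mathcal S$, the polynomial $F$ is informative. ∎

### C.2 Proof of Theorem 4

We may assume $\epsilon<1$. Fix an integer $p\ge2/\epsilon$, and put $M=\lceil n^{1/p}\rceil$. Let $u\ge0$ be the least integer with $M^{2u}\ge k$; it is bounded in $n$. Set
$$\omega=\frac{2n^{-1-\epsilon}}{\sqrt k\,\delta^2},\qquad Q=\omega M^{2p+2u}.$$
Then $Q\to\infty$, and $Q$ is polynomially bounded. Since $M^u\le M\sqrt k$ and $n^{-\epsilon}\le CM^{-2}$,
$$Q\delta^2\le CM^{p+u-1}.\tag{10}$$
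Fix $t$ so large that $z=t-p-u$ satisfies $M^z\ge24Q$. Put $\mu=(24Q/M^z)^{1/2}\le1$.

Take a parity instance with $n_0=tM$, $\beta=\sqrt\delta$ and $m_0=\lceil C_t\mu M^z\rceil$, for a large constant $C_t$. By (10), $m_0\beta^2\le CM^{(t-1)/2}$. So Assumption 2 applies. All probabilities below can be approximated with exponentially small error, which does not affect the argument.

**Step 1: Pairing equations.** Divide the variables into $t$ pools of size $M$. Keep the samples with one variable in each pool; each sample qualifies with probability at least $t!/t^t$. With probability tending to one, we can retain a $\mathrm{Poisson}(\mu M^z)$ number of them.

Write their indices as $(a,b,c)\in[M]^p\times[M]^u\times[M]^z$. The sign has mean $\beta x_ax_bx_c$, where each factor is a product of secret variables.

For each $c$ occurring in exactly two samples, multiply the two signs. This gives independent samples with uniform indices $(a,a',b,b')$ and means $\delta x_ax_{a'}x_bx_{b'}$. Their number is binomial with mean at least $\mu^2M^z/6=4Q$. With probability tending to one, we can retain a $\mathrm{Poisson}(Q)$ number of them. Up to $o(1)$ in total variation, each index now has an independent $\mathrm{Poisson}(\omega)$ supply of signs.

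**Step 2: Building the network.** Assign distinct indices $a_i$ to the nodes, and distinct indices $(b_j,b_j')$ to the vectors $h_j$ of the cube. Draw independent uniform signs $r_i$ and $r_j'$, and define
$$\sigma_i=r_ix_{a_i},\qquad\varepsilon_j=r_j'x_{b_j}x_{b_j'}.$$
These are independent uniform signs. For $i<i'$, multiply the supply at $(a_i,a_{i'},b_j,b_j')$ by $r_ir_{i'}r_j'$. Its signs then have mean $\delta\varepsilon_j\sigma_i\sigma_{i'}$.

The hypothesis on $d$ gives
$$-(L/k)\log(1-\rho)\le2d/(nk)\le\omega.$$
By Poisson thinning, each layer $\ell$ in the support of $h_j$ can therefore receive an independent supply that is nonempty with probability $\rho$. If this supply is empty, set $A_{\ell,ii'}=0$. Otherwise take its first sign $y$, and set $A_{\ell,ii'}=1$ with probability $(1+yh_{j,\ell}/\delta)/2$. Fill the remaining layers with independent $\mathrm{Bernoulli}(\rho/2)$ entries.

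In the planted case, the result is model (2) with $s=\sum_j\varepsilon_jh_j$. In the null case, it is independent of $(r_i)$.

**Step 3: Using the estimate.** Run the estimator. Put $Z_{a_i}=r_i\hat\sigma_i$, and put $Z_a=0$ at unused indices. View $Z$ as an $M\times M^{p-1}$ matrix.

In the null case its nonzero entries are independent uniform signs. The standard net bound gives $\|Z\|_{\rm op}\le CM^{(p-1)/2}$ with probability tending to one.

In the planted case, $(x_a)$ is a rank-one matrix of norm $M^{p/2}$, and its inner product with $Z$ is $\sum_i\hat\sigma_i\sigma_i$. So $|\sum_i\hat\sigma_i\sigma_i|\ge cn$ implies $\|Z\|_{\rm op}\ge c'M^{p/2}$.

Suppose this event had probability bounded away from zero along a subsequence. Comparing $\|Z\|_{\rm op}$ with $M^{p/2-1/4}$ would then distinguish the parity instances, contrary to Assumption 2. ∎

## D Proof of Corollary 1

Let $\Pi$ project onto the sampled piecewise polynomials of degree $\alpha_0$ on $\lceil(2R/\delta)^{1/\alpha}\rceil$ equal intervals. Its rank is at most $Ck_*$. By Taylor's theorem, each $s\in\mathcal S$ is within $\delta/2$ of such a vector in every coordinate. Hence $\|\Pi s\|^2\ge3\delta^2L/4$. Lemma 2(a) and Theorem 1 give part (a).

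For part (d), take a $1/2$-net of the unit sphere in the range of $\Pi$, of size $J\le5^{Ck_*}$. Each $s\in\mathcal S$ has squared projection at least $\delta^2L/2$ on some vector of the net. Apply Theorem 1 to these $J$ one-dimensional classes.

For parts (b) and (c), fix a smooth function $\zeta:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Let $k_0=\min\{L,(R/(C_\alpha\delta))^{1/\alpha}\}$, for a large constant $C_\alpha$. If $k_0\ge1$, put $w=\lceil L/k_0\rceil$, $k=\lfloor L/w\rfloor$ and
$$h_{j,\ell}=3\delta\,\zeta\big((\ell-1/2)/w-j+1\big),\qquad j\in[k].$$
These vectors have disjoint supports of size at most $w\le L/k$.

Every signed sum of the $h_j$ samples a function with Hölder constant at most $C_\alpha\delta(L/w)^\alpha\le R$. Each $h_j$ has at least $w/3$ entries equal to $3\delta$, and $kw\ge L/2$. So every signed sum has squared norm at least $\delta^2L$. Thus $\mathcal S$ contains a $(k,3\delta)$-cube with $k\asymp k_*$.

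If $k_0<1$, then $k_*$ is bounded, and the constant vectors $\pm\delta\mathbf 1$ form such a cube with $k=1$.

Lemma 2(b) and Theorem 3(a) now give part (b), and Theorem 4 gives part (c). ∎
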